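# The exact order of strong approximation by the wild bootstrap in local polynomial regression

Claude

*Autonomous unpublished manuscript*

The wild bootstrap in nonparametric regression can be justified by pairing the bootstrap process with the stochastic part of the estimator. We determine how close such a pairing can be. For local polynomial estimators with bandwidth $h$ and kernel $(1-u^2)_+^s$, $s=1,2,\dots$, the smallest uniform distance attainable with probability $1-\gamma$ has the exact order
$$\frac1{nh}\log\bigl(1+(\gamma h\sqrt n)^{-s}\bigr),$$
uniformly for $n^{-1+\kappa}\le h\le1/4$ and $n^{-\lambda}\le\gamma\le1/2$. For each $\gamma$, one pairing attains this order for all these bandwidths at once. When $\gamma h\sqrt n$ grows like a power of $n$, the order is polynomially smaller than the Komlós–Major–Tusnády rate. We assume a fixed, possibly clustered, one-dimensional design, and independent heteroscedastic errors with bounded densities. Errors and multipliers have moments of all orders, and the residuals come from a fit that converges polynomially faster than $n^{-1/4}$.

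*Keywords:* Nonparametric regression; wild bootstrap; local polynomial estimator; strong approximation; lower bound

*Mathematics Subject Classification:* Primary: 62G09; Secondary: 60F17, 62G08

## 1. INTRODUCTION

A pathwise approximation is a convenient way to justify a bootstrap for curve estimators. If the error process and its bootstrap version can be realized so that they are uniformly close, then many statistics are treated by a single argument.

For the wild bootstrap of Wu (1986) and Härdle and Mammen (1993), such a result was proved by Neumann and Polzehl (1998). They paired the stochastic part of a local polynomial estimator with its bootstrap version to within $n^\delta(nh)^{-1}$, for any $\delta>0$, outside an event of probability $O(n^{-\lambda})$. Their construction matches variances over blocks of about $nh$ observations, so it is tied to one bandwidth. Neumann and Kreiss (1998) used related ideas in autoregression.

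This rate looks nearly final. Even when the target is a Gaussian process with known variances, the constructions of Komlós, Major and Tusnády (1975) and Sakhanenko (1984) give $(nh)^{-1}\log n$. That rate has remained the benchmark for kernel smoothers; see Rio (1994) and Cattaneo and Yu (2025). Pairings with the conditional law of a multiplier bootstrap were recently studied by Cattaneo, Masini and Underwood (2026). Their setting is much more general than ours, but their relative error is of order $n^{-1/4}$ already in fixed dimension. We know of no lower bound for the pairing considered by Neumann and Polzehl.

In this paper we ask which combinations of accuracy and failure probability are attainable, and whether the pairing has to depend on the bandwidth. We add two conditions to their model: the errors have bounded densities, and the residuals are sufficiently accurate. For the Epanechnikov, biweight and triweight kernels, and for the rest of that family, we obtain upper and lower bounds that agree up to constants. They cover the ranges of $h$ and $\gamma$ stated in the abstract. The benchmark rate turns out to be exact for very small failure probabilities. For a fixed failure probability and the usual bandwidths it is far from optimal. With the triweight kernel and $h\asymp n^{-1/5}$, as in the simulations of Neumann and Polzehl, the exact order is $n^{-17/10}$, compared with their bound $n^{-4/5+\delta}$.

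We first pair the errors with even indices. We then remove all unacceptably large discrepancies by shifting the errors with odd indices, at a small cost in total variation, and repeat the procedure with the roles exchanged. The first step uses the dyadic scheme of Komlós, Major and Tusnády, with the multiplicative variance matching of Neumann and Polzehl applied at every scale. Its closest relative is the functional construction of Grama and Nussbaum (2002), who also separate even and odd indices. Their bound allows nonsmooth laws but contains a factor $\log^2n$, which we have to avoid. That additive noise turns closeness in a transport distance into closeness of densities is well known; see Polyanskiy and Wu (2016). A critical number of about $\sqrt n$ cells also appears in the comparison of experiments; see Carter (2002).

## 2. THE PAIRING PROBLEM AND THE MAIN RESULTS

We observe
$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
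at nonrandom points $0\le x_1\le\dots\le x_n<1$. We assume:

**(A_D)** $C_1(n(b-a)-\log n)\le\#\{i:x_i\in[a,b)\}\le C_2(n(b-a)+\log n)$ for all $0\le a<b\le1$, where $C_1>0$.

**(A_E)** The $\varepsilon_i$ are independent and centred, $E|\varepsilon_i|^M\le C(M)$ for all $i$ and $M$, and each $\varepsilon_i$ has a density bounded by $C_3$.

**(A_S)** $m\in C^r[0,1]$ for an integer $r\ge1$.

**(A_K)** $K$ is positive on $(-1,1)$ and zero elsewhere. For an integer $s\ge1$, $K^{(s-1)}$ is absolutely continuous on $\mathbb R$, with a derivative of bounded variation.

By (A_E), the variances $v_i=E\varepsilon_i^2$ are bounded away from zero. The kernel $(1-u^2)_+^s$ satisfies (A_K).

The local polynomial estimator of order $p\ge0$ is $\hat m_h(x)=\sum_iw_i(x,h)Y_i$. With $u_i=(x_i-x)/h$, its weights are
$$w_i(x,h)=(nh)^{-1}K(u_i)Q_{x,h}(u_i),\tag{2.2}$$
where $Q_{x,h}$ is the polynomial of degree at most $p$ determined by
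$$\sum_iw_i(x,h)q(u_i)=q(0)\quad\text{for all polynomials $q$ of degree at most $p$.}\tag{2.3}$$

Put $k=\min\{r,p+1\}$ and fix $\kappa\in(0,1/4)$. The bootstrap is specified as follows.

**(A_B)** $\varepsilon_i^*=\hat\varepsilon_iW_i$ and $\hat\varepsilon_i=Y_i-\hat m_g(x_i)$, where $g$ is nonrandom, $g\ge n^{-1/2+\kappa}$ and $g^k\le n^{-1/4-\kappa}$. The $W_i$ are i.i.d. and independent of $\underline Y=(Y_1,\dots,Y_n)$. Their law is fixed and has mean zero, variance one and all moments finite.

Gaussian multipliers, random signs and the usual skewed multipliers are all included. For $k\ge2$ and small $\kappa$, one may take $g\asymp n^{-1/(k+1)}$, $n^{-1/5}$ or $n^{-1/(2k+1)}$. The choice $h=g$ is permitted below.

**Definition 2.1** A *pairing* is a joint law of $(\underline Y,\underline\varepsilon^*,\underline{\tilde\varepsilon})$ under which $(\underline Y,\underline\varepsilon^*)$ is as above, while $\underline{\tilde\varepsilon}$ has the law of $\underline\varepsilon$ and is independent of $\underline Y$. Its error at bandwidth $h$ is
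$$D_n(h)=\sup_{x\in[0,1]}\Bigl|\sum_iw_i(x,h)(\tilde\varepsilon_i-\varepsilon_i^*)\Bigr|.$$

The independence requirement ensures that the conditional bootstrap law is compared with the unconditional law of the errors. We fix $\lambda>0$ and write
$$\rho_n(h,\gamma)=\frac1{nh}\log\bigl(1+(\gamma h\sqrt n)^{-s}\bigr),\qquad\mathcal H_n=[n^{-1+\kappa},1/4].$$
All statements hold for $n\ge n_0$. The number $n_0$ and the positive constants $c,C$ depend only on $\lambda$ and on the quantities fixed in the assumptions. In particular, they do not depend on $h$ or $\gamma$. The proofs are given in Section 4.

### 2.1. One Pairing for All Bandwidths

From now on $\delta=\kappa/20$, and $J$ is an integer with $n2^{-J}\asymp n^{6\delta}$. A dyadic interval $[l2^{-j},(l+1)2^{-j})\subset[0,1)$ has *level* $j$.

Consider the functions that are polynomials of degree at most $s$ on each interval of level $J$. Orthogonalizing level by level gives an orthogonal basis $\{\psi\}$ of this space (Alpert, 1993) with the following properties. Each $\psi$ is supported on a dyadic interval of some level $j=j(\psi)<J$ and is a polynomial on both halves of it. Each interval carries at most $2(s+1)$ basis functions. We have $\int\psi^2=2^{-j}$ and $|\psi|\le C$. If $j\ge1$, then $\psi$ is orthogonal to all polynomials of degree at most $s$.

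**PROPOSITION 2.1** *Assume (A_D), (A_E), (A_S), (A_K), (A_B). For every $\gamma\in[n^{-\lambda},1/2]$ there is a pairing such that, with probability at least $1-3\gamma/4$,*
$$\Bigl|\sum_i\psi(x_i)(\tilde\varepsilon_i-\varepsilon_i^*)\Bigr|\le C\log_+\frac{C2^{j(\psi)}}{\gamma\sqrt n}+Cn^{-s}\quad\text{for all }\psi.$$

Thus about $\gamma\sqrt n$ coarse coefficients practically coincide, and the discrepancy grows only logarithmically beyond them. A smooth kernel puts little weight on the fine coefficients, which leads to our first theorem.

**THEOREM 2.1** *Assume (A_D), (A_E), (A_S), (A_K), (A_B). For every $\gamma\in[n^{-\lambda},1/2]$ there is a pairing such that*
$$P\bigl(D_n(h)\le C\rho_n(h,\gamma)\text{ for all }h\in\mathcal H_n\bigr)\ge1-\gamma.$$

### 2.2. No Pairing Does Better

Although the estimator averages over about $nh$ observations, much shorter averages can be recovered from its path. They are visible through the ends of the kernel.

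**LEMMA 2.1** *Assume (A_D), (A_E) and $K(u)=(1-u^2)_+^s$. Let $h\in\mathcal H_n$ and $n^{\kappa/2}\le b\le nh$. There are $M\ge cn/b$ nonrandom vectors $a_1,\dots,a_M\in\mathbb R^n$, with disjoint supports of size at most $Cb$, such that $|a_{ji}|\le Cb^{-1/2}$, $\sum_ia_{ji}^2v_i=1$ and, for all $y\in\mathbb R^n$,*
$$\Bigl|\sum_ia_{ji}y_i\Bigr|\le C\,\frac{nh}{\sqrt b}\Bigl(\frac{nh}b\Bigr)^s\sup_{x\in[0,1]}\Bigl|\sum_iw_i(x,h)y_i\Bigr|.\tag{2.4}$$

The bootstrap misjudges the variance of each such average by an amount of order $b^{-1/2}$. No pairing can conceal many of these errors at once.

**THEOREM 2.2** *Assume (A_D), (A_E), (A_S), (A_B) and $K(u)=(1-u^2)_+^s$ with an integer $s\ge1$. For every $h\in\mathcal H_n$, every $\gamma\in[n^{-\lambda},1/2]$ and every pairing,*
$$P\bigl(D_n(h)>c\rho_n(h,\gamma)\bigr)>\gamma.$$

The bound holds for each admissible design, error law and multiplier law, even when errors and multipliers are both Gaussian. The pairing may depend on $h$. Hence serving all bandwidths at once costs only a constant factor, and matching third moments does not improve the order.

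## 3. SOME CONSEQUENCES

Let $K(u)=(1-u^2)_+^s$ and keep the other assumptions. The two theorems give the following exact orders for $h\in\mathcal H_n$.

| Failure probability | Bandwidth | Optimal error |
|---|---|---|
| $n^{-\lambda}$, $\lambda>1/2$ | any | $(nh)^{-1}\log n$ |
| fixed | $h\le n^{-1/2}$ | $(nh)^{-1}\log\{e/(h\sqrt n)\}$ |
| fixed | $h\ge n^{-1/2}$ | $n^{-1-s/2}h^{-1-s}$ |

If the bootstrap process is compared with a version of $\hat m_h-m$, the bias $O(h^k)$ has to be added. For fixed $\gamma$ and $k\ge2$, the choice $h=g\asymp n^{-(s+2)/(2(k+s+1))}$ gives a total error of order $n^{-k(s+2)/(2(k+s+1))}$. For a local quadratic fit with the triweight kernel and $r\ge3$, this is $n^{-15/14}$. The best value of $(nh)^{-1}+h^3$ is of order $n^{-3/4}$.

Now let $T$ be a functional with Lipschitz constant one in the supremum norm. Write $T_n$ and $T_n^*$ for its values at $\sum_iw_i(\cdot,h)\varepsilon_i$ and $\sum_iw_i(\cdot,h)\varepsilon_i^*$.

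**COROLLARY 3.1** *Under the assumptions of Theorem 2.1, let $h\in\mathcal H_n$ and suppose that $T_n$ has a density bounded by $c_n$. Then, for $\gamma\in[n^{-\lambda},1/2]$,*
$$E\sup_t|P(T_n\le t)-P(T_n^*\le t\mid\underline Y)|\le\gamma+Cc_n\rho_n(h,\gamma).$$
*In particular, the left side tends to zero if $c_n=o\bigl(nh(h\sqrt n)^s\bigr)$.*

The theorems also show a limit of this method. For confidence bands, Neumann and Polzehl multiply the pairing error by a factor of at least $(nh)^{1/2}$ and add the failure probability. If $\gamma<(nh)^{-1/2}$, then $\gamma h\sqrt n<1$. Hence
$$\gamma+(nh)^{1/2}\rho_n(h,\gamma)\ge(nh)^{-1/2}\log2$$
for every $\gamma$. No choice of pairing in their argument improves the power $(nh)^{-1/2}$. This says nothing about the true coverage error.

## 4. PROOFS

A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. An event is negligible if its probability is. We put $\tau=n^\delta$, $\omega=n^{-s-2}$ and $\ell=\log^2n$.

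We use the inequalities of Whittle (1960) in the following form. Let the $\zeta_i$ be independent and centred, with uniformly bounded moments of every order. Then, off negligible events,
$$\Bigl|\sum a_i\zeta_i\Bigr|\le n^\delta\Bigl(\sum a_i^2\Bigr)^{1/2},\qquad\Bigl|\sum a_{il}(\zeta_i\zeta_l-E\zeta_i\zeta_l)\Bigr|\le n^\delta\Bigl(\sum a_{il}^2\Bigr)^{1/2}.$$

For an interval $I\subset[0,1]$, let $b_I=n|I|$ and $\|q\|_I=\sup_I|q|$. Markov's inequality for polynomials of degree $d$ states that $\|q'\|_I\le2d^2|I|^{-1}\|q\|_I$. Hence, for bounded $d$, we have $|q|\ge\|q\|_I/2$ on a subinterval of length $c|I|$. If $b_I\ge n^\delta$, then (A_D) gives
$$|q(x_i)|\ge\|q\|_I/2\quad\text{for at least $cb_I$ indices of each parity with }x_i\in I.\tag{4.1}$$
It follows that the Gram matrix in (2.3) is bounded below, so the coefficients of $Q_{x,h}$ are bounded. Therefore $|w_i|\le C/(nh)$ and $\sum_i|w_i|\le C$, and the bias is $O(h^k)$.

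Let $J_0>J$ satisfy $n2^{-J_0}\asymp n^{3\delta}$. Dyadic intervals of level at most $J_0$ are called *blocks*, and those of level $J_0$ are called *cells*. The symbol $\sum_I'$ denotes a sum over the indices of one fixed parity with $x_i\in I$.

A family of random variables $\zeta$ is *tame* if
$$P(|\zeta|>t)\le Ce^{-ct}+o_n\quad\text{for all }t\ge0,$$
with common constants and a common negligible sequence $o_n$. We need three facts about sums of at most $n^C$ terms.

**(T1)** Nonrandom linear combinations of a tame family with $\sum|c_i|\le C$ are tame.

**(T2)** If the members are also independent and centred, with variances at most $n^C$, then $\sum c_i^2\le C$ suffices.

**(T3)** Let $\zeta$ be a sum of independent centred terms, each Gaussian or bounded by $Cn^{-\delta/2}$. If $\operatorname{var}\zeta\le C$, then $\zeta^2$ and $\zeta$ are tame.

To see this, clip a tame variable at the level $t$ where $e^{-ct}=o_n$. This changes it only on a negligible event and gives it a bounded exponential moment. In (T2) the mean changes negligibly, by the Cauchy–Schwarz inequality. Now (T1) follows from Jensen's inequality, while (T2) and (T3) follow from Bernstein's inequality.

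**LEMMA 4.1** *(i) Let $\mathcal I$ be a nonrandom set of at most $b$ indices, $b\ge n^{2\delta}$, and let $|c_i|\le1$ be nonrandom. Off a negligible event,*
$$\sum_{\mathcal I}\hat\varepsilon_i^4\le Cb,\qquad\Bigl|\sum_{\mathcal I}c_i(\hat\varepsilon_i^2-\varepsilon_i^2)\Bigr|\le n^{-\kappa/2}\sqrt b.$$

*(ii) There is a set $\Omega_0$ of data, with negligible complement, on which $\max_i|\hat\varepsilon_i|\le\sqrt\tau$ and, for all blocks $I$ and both parities, $\sum_I'\hat\varepsilon_i^4\le Cb_I$ and*
$$\sum\nolimits_I'\sin^2(\hat\varepsilon_iq(x_i))\ge cb_I\min\{1,\|q\|_I^2\}\tag{4.2}$$
*for all polynomials $q$ of degree at most $s$ with $\|q\|_I\le n^{s+5}$.*

*Proof* (i) Write $\hat\varepsilon_i=\varepsilon_i-e_i$, where $e_i=\beta_i+\sum_lw_{il}\varepsilon_l$ and $w_{il}=w_l(x_i,g)$. By (A_B), $|\beta_i|\le Cn^{-1/4-\kappa}$, and both $|w_{il}|$ and $\sum_lw_{il}^2$ are at most $Cn^{-1/2-\kappa}$.

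Whittle's inequality gives $\max|e_i|\le Cn^{\delta-1/4-\kappa/2}$. Since $\#\mathcal I\le\sqrt{bn}$, we obtain $\sum_{\mathcal I}e_i^2\le C\sqrt b\,n^{2\delta-\kappa}$. The sum $\sum_{\mathcal I}c_i\varepsilon_ie_i$ has mean $O(\sqrt b\,n^{-\kappa})$ and deviates from it by at most $C\sqrt b\,n^{\delta-1/4-\kappa/2}$. This proves the second bound. The first follows from $\max|e_i|\le1$ and Whittle's inequality for $\varepsilon_i^4-E\varepsilon_i^4$.

(ii) The bound on the maximum follows from (A_E) and $\max|e_i|\le1$, so only (4.2) remains. It suffices to treat cells, because a fixed proportion of the cells $I'$ in a block $I$ satisfy $\|q\|_{I'}\ge\|q\|_I/2$.

Fix a cell $I$ and a parity, and put $b=b_I$. Given all other errors, the residuals with these indices are an affine function of the corresponding errors. The linear part is $\mathrm{Id}-(w_{il})$, and $\|(w_{il})\|\le Cb/(ng)\le1/2$. These residuals therefore have a joint density bounded by $C^b$.

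Fix $q\ne0$ and put $a=\min\{1,\|q\|_I\}$. The integral
$$\int\exp\{-C_0a^{-2}\sin^2(yt)-|y|\}\,dy$$
is always at most $2$. Splitting it into periods bounds it also by $CC_0^{-1/2}a(1+1/|t|)$, which is at most $CC_0^{-1/2}$ when $|t|\ge a/2$. By (4.1), for large $C_0$,
$$E\exp\Bigl\{-C_0a^{-2}\sum\nolimits_I'\sin^2(\hat\varepsilon_iq(x_i))-\sum\nolimits_I'|\hat\varepsilon_i|\Bigr\}\le C^bC_0^{-cb}.$$
For a sufficiently large constant $C_0$, it follows that
$$P\Bigl(\sum\nolimits_I'\sin^2(\hat\varepsilon_iq(x_i))\le a^2b/C_0,\ \sum\nolimits_I'|\hat\varepsilon_i|\le Cb\Bigr)\le e^{-b}.$$
The second condition holds off a negligible event, by (i).

Take a union bound over an $n^{-4}$-net of $\{q:n^{-1}\le\|q\|_I\le n^{s+5}\}$, which has polynomial size. Passing to the nearest net point changes the sum by at most $Cbn^{-4}=o(a^2b)$. Smaller $q$ are handled by scaling, since $\sin^2y\asymp y^2$ for $|y|\le1$. □

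We next treat the true errors and the bootstrap errors in a common framework. Call a vector $X$ *regular* if $X_i=\bar X_i+\omega G_i$, where all these variables are independent and centred, $|\bar X_i|\le\tau$, $G_i\sim N(0,1)$, and
$$\sum\nolimits_I'E\bar X_i^4\le Cb_I,\qquad\sum\nolimits_I'\bigl(1-|Ee^{\mathrm iq(x_i)\bar X_i}|^2\bigr)\ge cb_I\min\{1,\|q\|_I^2\}.\tag{4.3}$$
Here (4.3) is required for all blocks, both parities, and all $q$ of degree at most $s$ with $\|q\|_I\le n^{s+4}$. Put $S_I=\sum_I'X_i$ and $V_I=\operatorname{var}S_I$. Taking $q=1$ shows that $V_I\asymp b_I$.

Let $\bar X_i$ be $\tilde\varepsilon_i$ clipped at $\pm\tau/2$ and centred. Let $\bar X_i^*=\hat\varepsilon_i\bar W_i$, where $\bar W_i$ is $W_i$ clipped at $\pm\sqrt\tau/2$ and centred. Adding Gaussian terms defines $X$ and $X^*$. Off a negligible event,
$$\sum_i|X_i-\tilde\varepsilon_i|+\sum_i|X_i^*-\varepsilon_i^*|\le n^{-s}.\tag{4.4}$$

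The vector $X$ is regular, and so is $X^*$ given any $\underline Y\in\Omega_0$. To check the second part of (4.3), use
$$1-|Ee^{\mathrm itU}|^2=2E\sin^2(t(U-U')/2),\tag{4.5}$$
where $U'$ is an independent copy of $U$.

For $X$, restrict the expectation to the event that both unclipped errors lie in $[-A,A]$, with $A$ a large constant. Their difference has a bounded density, and the set $\{|y|\le2A:|\sin(ty/2)|\le c'\min(1,|t|)\}$ has measure $O(c')$. So (4.5) is at least $c\min\{1,t^2\}$, and (4.1) applies. For $X^*$, condition on $\bar W-\bar W'$ and use (4.2). The absolute value of this difference lies in $[c,C]$ with probability at least $c$.

A star will denote a quantity computed from the conditional law of $X^*$. Such quantities, and all discrepancies between $X$ and $X^*$, are set to zero off $\Omega_0$. Put $\eta_I=|V_I^*-V_I|/\sqrt{b_I}$. By Lemma 4.1(i), off a negligible event,
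$$V_I^*-V_I=\sum\nolimits_I'(\varepsilon_i^2-v_i)+O(\sqrt{b_I}).$$
Clipping $\varepsilon_i^2$ at $\tau$ and using (T3), we find that
$$\text{the variables $\eta_I^2$ are tame.}\tag{4.6}$$

**LEMMA 4.2** *Let $X$ be regular, let $I$ be a block, and put $b=b_I$.*

*(i) Let $f$ be the density of $S_I/\sqrt{V_I}$ and let $\alpha(y)=y+f'(y)/f(y)$. For $|y|\le\ell$,*
$$f(y)\le Ce^{-y^2/2},\qquad|\alpha(y)|\le C(1+y^2)b^{-1/2}.$$
*Moreover, $\int_{|y|>\ell}(1+|\alpha|)f\le Ce^{-\ell^2/4}$.*

*(ii) Let $\mathbf e=(e_0,\dots,e_s)$ be the orthonormal polynomials for the uniform distribution on $I$. The density $f$ of $M_I=b^{-1/2}\sum_I'X_i\mathbf e(x_i)$ satisfies $\int|\nabla f|^2/f\le C$.*

*Proof* Let $U$ be either sum. Put $\Lambda(\theta)=\log Ee^{\theta\cdot U}$ and $f_\theta(y)=e^{\theta\cdot y-\Lambda(\theta)}f(y)$ for $|\theta|\le2\ell$. Under this tilt the summands remain independent and the $G_i$ are shifted. The law of each $\bar X_i$ changes by a factor between $1/2$ and $2$, because $\ell\tau/\sqrt b\to0$.

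By (4.3) and (4.5), the characteristic function of $f_\theta$ has modulus at most $\exp(-c\min\{|t|^2,b\})$ for $|t|\le n^{s+3}$. The Gaussian terms and (4.1) give the bound $\exp(-c\omega^2|t|^2)$ for all $t$. By Fourier inversion, $f_\theta$ and its derivatives up to order two are bounded by $C$. The frequencies $|t|\ge c\sqrt b$ contribute negligibly to them.

(i) Under the tilt, the third absolute central moments of the summands add up to at most $Cb^{-1/2}$. Hence $|\Lambda'''|\le Cb^{-1/2}$, $\Lambda''\in[1/2,2]$ and $\Lambda(\theta)=\theta^2/2+o(1)$.

The choice $\theta=y$ gives the bound on $f$. For $|y|>\ell$, the choice $\theta=\ell\operatorname{sign}y$ gives $f+|f'|\le C\ell e^{\ell^2/2-\ell|y|}$, which yields the integral bound.

For $|y|\le\ell$, choose $\theta$ with $\Lambda'(\theta)=y$. Then $|\theta-y|\le Cy^2b^{-1/2}$. A standardized sum with Lyapunov ratio $L$ has a characteristic function satisfying
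$$|\varphi(t)-e^{-t^2/2}|\le16L|t|^3e^{-t^2/3}\quad\text{for }|t|\le1/(4L)$$
(Petrov, 1975, Chapter V, Lemma 1). Since $y$ is the mean of $f_\theta$, inversion gives $f_\theta(y)\ge c$ and $|f_\theta'(y)|\le Cb^{-1/2}$. Finally, $\alpha(y)=y-\theta+f_\theta'(y)/f_\theta(y)$.

(ii) Since $f_\theta$ is nonnegative and has a bounded Hessian, Taylor's formula gives $|\nabla f_\theta|^2\le Cf_\theta$. Also $\Lambda(\theta)\le C$ for $|\theta|=1$, because the tilted variances are bounded. With $\theta=y/|y|$ we obtain
$$|\nabla f|^2/f\le2e^{\Lambda(\theta)-|y|}\bigl(|\nabla f_\theta|^2/f_\theta+f_\theta\bigr)\le Ce^{-|y|}.\qquad\square$$

The next lemma converts these estimates into a quantile inequality. Its quadratic case is the familiar bound of transport cost by relative Fisher information; see Otto and Villani (2000). We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

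**LEMMA 4.3** *Let $T$ have distribution function $F$ and a positive $C^1$ density $f$ with $\int(|f'|+|y|f)<\infty$. Put $Z=\Phi^{-1}(F(T))$. If $\Gamma$ is convex and $\Gamma'$ is bounded and Lipschitz, then*
$$E\Gamma(T-Z)\le E\Gamma\bigl(T+f'(T)/f(T)\bigr).$$

*Proof* Put $\Psi=\Phi^{-1}\circ F$, $u(y)=y-\Psi(y)$ and $H=f-\phi(\Psi)$. Since $f=\phi(\Psi)\Psi'$, we have $H=-\phi(\Psi)u'$ and $H'=f'+\Psi f$. Thus $y+f'/f=u+H'/f$. By convexity, the right side of the assertion exceeds the left side by at least
$$\int\Gamma'(u)H'=-\int\Gamma''(u)u'H=\int\Gamma''(u)\phi(\Psi)(u')^2\ge0.$$
The boundary terms vanish because $H\to0$ at $\pm\infty$. □

**LEMMA 4.4** *Fix a parity. Given $\underline Y\in\Omega_0$, the corresponding subvectors of $X$ and $X^*$ can be coupled so that the following holds for $\mu(f)=\sum_{[0,1)}'f(x_i)(X_i-X_i^*)$. The variables $\mu(q1_I)$ form a tame family, where $I$ is dyadic of level at most $J$, $\deg q\le s$ and $\|q\|_I\le1$.*

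*Proof* For a block $A$ of level below $J_0$, with halves $A_1,A_2$, put
$$\pi_A=\frac{V_{A_1}}{V_A},\qquad\sigma_A^2=\frac{V_{A_1}V_{A_2}}{V_A},\qquad T_A=\frac{S_{A_1}-\pi_AS_A}{\sigma_A}.$$
Let $Z_A=\Phi^{-1}(F_A(T_A\mid S_A))$, where $F_A$ is the conditional distribution function of $T_A$ given $S_A$. For the total sum, put $\sigma_\emptyset^2=V_{[0,1)}$ and $T_\emptyset=S_{[0,1)}/\sigma_\emptyset$, and define $Z_\emptyset$ from the unconditional distribution function.

Given the sums of one level, the $Z_A$ of that level are independent and standard normal. The earlier $Z$'s are functions of these sums. So all the $Z$'s are independent and standard normal. The same holds for $X^*$ given the data. We draw one such family $Z$, and then draw both subvectors from their conditional laws given $Z$.

We claim that the variables $R_A=\sigma_A(T_A-Z_A)$ are tame. Put $U_l=S_{A_l}/\sqrt{V_{A_l}}$, and let $\alpha_l$ be the corresponding function in Lemma 4.2(i). Then $T_A=\sqrt{1-\pi_A}\,U_1-\sqrt{\pi_A}\,U_2$. Adding to $T_A$ the logarithmic derivative of its conditional density gives
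$$\sqrt{1-\pi_A}\,\alpha_1(U_1)-\sqrt{\pi_A}\,\alpha_2(U_2).$$
This conditional density is positive and smooth with Gaussian decay, so Lemma 4.3 applies.

Let $\Gamma(y)=\cosh(ay)$ for $|y|\le\ell$, continued by its tangents, where $a$ is a small constant. Then
$$E\Gamma(R_A)\le\tfrac12\sum_{l=1,2}E\Gamma(2\sigma_A\alpha_l(U_l))\le C\int e^{aC(1+y^2)-y^2/2}dy+C\sqrt n\,e^{a\ell-\ell^2/4}\le C.$$
Hence $P(|R_A|>t)\le Ce^{-a\min\{t,\ell\}}$, which proves the claim. The same argument applies to $R_\emptyset$ and, uniformly on $\Omega_0$, to the starred variables.

Write $\mu(A)=\mu(1_A)$. By construction,
$$d_A:=\mu(A_1)-\pi_A\mu(A)=R_A-R_A^*+(\sigma_A-\sigma_A^*)Z_A+(\pi_A-\pi_A^*)S_A^*.\tag{4.7}$$
All the variances involved are of order $b_A$, so
$$|\sigma_A-\sigma_A^*|+\sqrt{b_A}\,|\pi_A-\pi_A^*|\le C(\eta_{A_1}+\eta_{A_2}).$$

Let $A$ run through one level, and let the $c_A$ be nonrandom with $\sum c_A^2\le1$. We show that
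$$\sum_Ac_Ad_A\ \text{ is tame.}\tag{4.8}$$
The $R_A$ are centred. They are also independent, because each is a function of the $X_i$ in its own block. The same is true of the $R_A^*$ given the data. So (T2) handles the first two terms of (4.7).

Next, $\bar\eta^2=1+\sum c_A^2(\eta_{A_1}+\eta_{A_2})^2$ is tame by (4.6) and (T1). Each of the last two terms of (4.7) contributes $\bar\eta\zeta$, where $\zeta^2$ is tame by (T3) applied given the data. Since $|\bar\eta\zeta|\le\bar\eta^2+\zeta^2$, we obtain (4.8). In the same way, $d_\emptyset:=\mu([0,1))=R_\emptyset-R_\emptyset^*+(\sigma_\emptyset-\sigma_\emptyset^*)Z_\emptyset$ is tame.

Put $\nu_A(f)=V_A^{-1}\sum_A'f(x_i)\operatorname{var}X_i$. Then $\nu_A=\pi_A\nu_{A_1}+(1-\pi_A)\nu_{A_2}$, and telescoping over the levels gives
$$\bar\mu:=\sum_{\text{cells }A}\mu(A)\nu_A=d_\emptyset\nu_{[0,1)}+\sum_{A\text{ of level}<J_0}d_A(\nu_{A_1}-\nu_{A_2}).$$
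Apply this to $q1_I$, where $I$ has level $j$. At a level $l<j$ at most one coefficient is nonzero, and it is $O(2^{l-j})$. At a level $l\ge j$ at most $2^{l-j}$ coefficients are nonzero, and each is $O(2^{j-l})$ by Markov's inequality. The coefficients of level $l$ thus have Euclidean norm $O(2^{-|l-j|/2})$. By (4.8) and (T1), $\bar\mu(q1_I)$ is tame.

Finally, $(\mu-\bar\mu)(q1_I)=\sum_I'c_i(X_i-X_i^*)$, where $c_i=q(x_i)-\nu_A(q)$ for the cell $A$ containing $x_i$. We have $|c_i|\le Cn^{3\delta}/b_I\le Cb_I^{-1/2}$. This term is therefore tame, by (T3) applied to $X$ and $X^*$ separately. □

*Proof of Proposition 2.1* Off $\Omega_0$ we take $\underline{\tilde\varepsilon}$ and $\underline\varepsilon^*$ conditionally independent. On $\Omega_0$ we work given the data.

Couple the even coordinates by Lemma 4.4. The variables $\mu(\psi)$ are tame and have fourth moments at most $n^C$. Hence, for some $c_0>0$ and a negligible $o_n$,
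$$E\,\mu(\psi)^21\{|\mu(\psi)|>t\}\le Ce^{-c_0t}+o_n\quad\text{for all }t\ge0.$$
Let $\Theta=c_1\gamma\sqrt n$, where $c_1$ is a small constant, and put $t_j=(3/c_0)\log_+(2^j/\Theta)$. We collect the discrepancies above these thresholds in the function
$$\chi=\sum_\psi2^{j(\psi)}\mu(\psi)1\{|\mu(\psi)|>t_{j(\psi)}\}\,\psi.$$
By orthogonality,
$$E\|\chi\|_2^2\le C\sum_{j\ge0}4^j\min\{1,(\Theta2^{-j})^3\}+Cn^2o_n\le C\Theta^2.\tag{4.9}$$

We now use the odd coordinates of $X$ to cancel $\chi$. For the intervals $I$ of level $J$, let $M_I$ be the independent vectors of Lemma 4.2(ii), formed from these coordinates. Put $a_I=b_I^{-1/2}\int_I\mathbf e\chi$. Then $\sum_I|a_I|^2=\|\chi\|_2^2/n$. The density $f$ of $M_I$ satisfies
$$\int\bigl(\sqrt{f(\cdot-a_I)}-\sqrt f\bigr)^2\le|a_I|^2\int|\nabla\sqrt f|^2\le C|a_I|^2.$$
Squared Hellinger distances are subadditive over products. For fixed $\chi$, the laws of $(M_I)_I$ and $(M_I+a_I)_I$ are therefore within $C\|\chi\|_2/\sqrt n$ in total variation.

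Given the data and the even coordinates, a maximal coupling now provides two versions $(X_i)_{i\text{ odd}}$ and $(X_i')_{i\text{ odd}}$ of the odd subvector, each with its original law. They satisfy $M_I'=M_I+a_I$ for all $I$, except with conditional probability $C\|\chi\|_2/\sqrt n$. By (4.9), the overall failure probability is at most $Cc_1\gamma\le\gamma/3$.

Let $H_i=X_i^*$ for even $i$ and $H_i=X_i'$ for odd $i$. The conditional law of each odd subvector does not depend on the even coordinates. So, given the data, both $X$ and $H$ have independent coordinates with the intended laws. When the coupling succeeds, $\sum_{i\text{ odd}}\psi(x_i)(X_i'-X_i)=\int\psi\chi$, and hence
$$\Bigl|\sum_i\psi(x_i)(X_i-H_i)\Bigr|=\Bigl|\mu(\psi)-\int\psi\chi\Bigr|\le t_{j(\psi)}\quad\text{for all }\psi.$$

The same construction couples the law of $H$ with that of $X^*$. This time Lemma 4.4 is applied to the odd coordinates, and the shift is applied to the even coordinates of the regular vector $X^*$. Glue the two couplings along $H$. Then
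$$\Bigl|\sum_i\psi(x_i)(X_i-X_i^*)\Bigr|\le2t_{j(\psi)}\quad\text{for all }\psi,$$
except with probability $2\gamma/3+P(\Omega_0^c)$.

Finally, draw $\underline{\tilde\varepsilon}$ and $\underline\varepsilon^*$ from their conditional laws given $X$ and $(X^*,\underline Y)$, respectively. The conditional law of $\underline{\tilde\varepsilon}$ given $\underline Y$ does not depend on $\underline Y$, so this is a pairing. The assertion follows from (4.4). □

*Proof of Theorem 2.1* Use the pairing of Proposition 2.1 and put $\Delta(f)=\sum_if(x_i)(\tilde\varepsilon_i-\varepsilon_i^*)$. With probability at least $1-\gamma$, the conclusion of that proposition holds and $\max_i|\tilde\varepsilon_i-\varepsilon_i^*|\le\tau$. The rest of the argument is deterministic.

Fix $x\in[0,1]$ and $h\in\mathcal H_n$, and put $L(y)=(KQ_{x,h})((y-x)/h)$. We have to bound $|\Delta(L)|/(nh)$. By (A_K), $\int|L|\le Ch$ and the total variation of $L^{(s)}$ is at most $Ch^{-s}$. Taylor's formula gives
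$$\sum_{I\text{ of level }j}\ \inf_{\deg q\le s}\|L-q\|_I\le C(2^jh)^{-s}.\tag{4.10}$$
Let $\Pi L=\sum_\psi L_\psi\psi$ be the orthogonal projection, where $L_\psi=2^{j(\psi)}\int L\psi$. Using $\int|L|\le Ch$ when $2^jh\le1$, and (4.10) with the vanishing moments otherwise, we get
$$\sum_{j(\psi)=j}|L_\psi|\le C\min\{2^jh,(2^jh)^{-s}\}.$$
With $z=\gamma h\sqrt n$, it follows that
$$|\Delta(\Pi L)|\le C\sum_{j\ge0}\log_+(C2^jh/z)\min\{2^jh,(2^jh)^{-s}\}+Cn^{-s}.$$
If $z\ge1$, only terms with $2^jh\ge z/C$ occur, and the sum is $O(z^{-s})$. If $z<1$, it is $O(\log(e/z))$. In both cases it is $O(\log(1+z^{-s}))$.

On each interval of level $J$, the projection $\Pi$ is bounded in the supremum norm. By (4.10) and (A_D),
$$|\Delta(L-\Pi L)|\le C\tau n^{6\delta}\Bigl(\frac{n^{6\delta}}{nh}\Bigr)^s\le C\Bigl(\frac{n^{13\delta}}{nh}\Bigr)^s.$$
Since $13\delta<\kappa<1/2$, both this bound and $n^{-s}$ are at most $C\min\{1,(h\sqrt n)^{-s}\}\le C\log(1+z^{-s})$. □

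*Proof of Lemma 2.1* We first show that, whenever $[x-h,x+h]\subset[0,1]$,
$$\max\{|Q_{x,h}(1)|,|Q_{x,h}(-1)|\}\ge c.\tag{4.11}$$
Write $\langle f\rangle=(nh)^{-1}\sum_iK(u_i)f(u_i)$ and $Q_{x,h}=(1-u^2)q_1+q_0$. Here $\deg q_0\le1$ and $\deg q_1\le p-2$, with $q_1=0$ if $p\le1$. Norms are taken over $[-1,1]$.

By (2.3), $\langle Q_{x,h}u^2q_1\rangle=0$. Applying (4.1) to the points with $u_i\in[1/4,1/2]$, we obtain
$$c\|q_1\|^2\le\langle(1-u^2)u^2q_1^2\rangle=-\langle q_0u^2q_1\rangle\le C\|q_0\|\|q_1\|.$$
Hence $1=\langle Q_{x,h}\rangle\le C\|q_0\|$. Since $\|q_0\|=\max|Q_{x,h}(\pm1)|$, this proves (4.11).

Put $\beta=b/n$ and $R=2s+p+2$. Let $[z_0-h,z_0+h+\beta]\subset[0,1]$ and $z_l=z_0+l\beta/(R+1)$ for $l=1,\dots,R$. Each function
$$L_l(y)=(KQ_{z_l,h})((y-z_l)/h)$$
is a polynomial of degree at most $R-2$ on its support. These $R$ polynomials are linearly dependent. So there are $c_l$ with $\max|c_l|=1$ such that $U=\sum c_lL_l$ vanishes outside the two zones
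$$(z_0-h,z_0-h+\beta)\quad\text{and}\quad(z_0+h,z_0+h+\beta).$$
On these zones, $|U|\le C(\beta/h)^s$.

Each zone consists of $R+1$ intervals of equal length on which $U$ is a polynomial. At $z_l\pm h$, the derivative $U^{(s)}$ has a jump of size $2^ss!\,h^{-s}|c_lQ_{z_l,h}(\pm1)|$. By (4.11), one of these jumps is at least $ch^{-s}$. Markov's inequality then gives $\|U\|_I\ge c(\beta/h)^s$ on one of the two adjacent intervals $I$. By (4.1),
$$\sum_iU(x_i)^2v_i\asymp b(\beta/h)^{2s}.$$
Normalize the vector $(U(x_i))_i$. It then has the required size and support, and (2.4) follows from
$$\sum_iU(x_i)y_i=nh\sum_lc_l\sum_iw_i(z_l,h)y_i.$$

Finally, let $z_0$ run through $h,h+\beta,h+2\beta,\dots$. At least $1/(4\beta)$ of these values are admissible. The zones of each value meet those of at most four others. We can therefore select at least one fifth of the values so that all their zones are disjoint. □

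**LEMMA 4.5** *(i) Let the $\zeta_i$ be independent and centred, with $\sigma^2=\sum E\zeta_i^2\le C$ and $\sum E\zeta_i^4\le C/b$. Let $G\sim N(0,1)$ be independent of them. Uniformly in $t\ge0$,*
$$P\Bigl(\Bigl|\sum\zeta_i+G\Bigr|>t\Bigr)=2\Phi\bigl(-t/\sqrt{1+\sigma^2}\bigr)+O(1/b).$$

*(ii) Let $(B_j)_{j\le N}$ and $(B_j^*)_{j\le N}$ each consist of independent Bernoulli variables, with $EB_j^*\ge EB_j+d$ for some $d>0$. Under any coupling,*
$$P(B_j^*>B_j\text{ for some }j)\ge\max\bigl\{c\min(1,d\sqrt N),\ 1-2/(Nd^2)\bigr\}.$$

*Proof* (i) Let $\varphi_i$ be the characteristic function of $\zeta_i$, let $\varphi_i^0$ be that of a centred normal variable with the same variance, and put $D_i=\varphi_i-\varphi_i^0$. Then $|D_i(y)|\le C|y|^3E|\zeta_i|^3$ and $|\operatorname{Re}D_i(y)|\le Cy^4E\zeta_i^4$. Telescoping twice gives
$$\Bigl|\prod\varphi_i-\prod\varphi_i^0-\sum_iD_i\prod_{l\ne i}\varphi_l^0\Bigr|\le\Bigl(\sum|D_i|\Bigr)^2\le Cy^6/b,$$
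where the last step uses the Cauchy–Schwarz inequality. Hence $|\operatorname{Re}\prod\varphi_i(y)-e^{-\sigma^2y^2/2}|\le C(y^4+y^6)/b$. Insert this in
$$P\Bigl(\Bigl|\sum\zeta_i+G\Bigr|\le t\Bigr)=\int\frac{\sin(ty)}{\pi y}e^{-y^2/2}\operatorname{Re}\prod\varphi_i(y)\,dy.$$

(ii) Let $B$ and $B^*$ be the two sums, and let $p_j=EB_j$. The probability in question is at least $\sup_l\{P(B^*\ge l)-P(B\ge l)\}$. This supremum does not increase when we lower $EB_j^*$ to $p_j+d$. Chebyshev's inequality at the midpoint of the two means gives the second bound.

For the first bound we may assume $d\le N^{-1/2}$. Let $P_t$ correspond to the parameters $p_j+t$, $0\le t\le d$. For integers $l$,
$$\frac{\partial}{\partial t}P_t(B\ge l)=\sum_jP_t(B-B_j=l-1).$$
Sum this over the at most $7\sqrt N$ integers with $|l-1-\sum p_j|\le3\sqrt N$. By Chebyshev's inequality, the result is at least $3N/4$. Integrating over $t$ shows that one of these $l$ gives a difference of at least $3d\sqrt N/28$. □

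*Proof of Theorem 2.2* Put $z=\gamma h\sqrt n$ and
$$b=c_1\min\{nh,\sqrt n/\gamma\},\qquad\xi=\frac{\gamma b}{\sqrt n}=c_1\min\{z,1\},\qquad t=\sqrt{c_2\log(1/\xi)}.$$
We choose first $c_2$ and then $c_1$ sufficiently small, so that in particular $t\ge1$. Until the last display, the constants $c,C$ do not depend on $c_1$ or $c_2$. For large $n$ we have $b\ge n^{\kappa/2}$ and $\xi\ge n^{-\lambda-1}$. A small $c_2$ thus ensures that
$$e^{Ct^2}=o(\sqrt b)\tag{4.12}$$
for each of the finitely many constants $C$ used below.

Take the vectors $a_j$ of Lemma 2.1 and let
$$\mathcal J=\Bigl\{j:\sqrt b\sum_ia_{ji}^2(\varepsilon_i^2-v_i)\ge2t\Bigr\}.$$
The sums in this definition are independent. Their variances are bounded below, since $b\sum_ia_{ji}^4\ge c$ and since a bounded density implies $\operatorname{var}(\varepsilon_i^2)\ge c$. Their Lyapunov ratios are $O(b^{-1/2})$. The Berry–Esseen theorem and (4.12) give
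$$P(j\in\mathcal J)\ge p_0:=e^{-Ct^2}.$$
By Lemma 4.1(i), off a negligible set of data, all $j\in\mathcal J$ satisfy
$$1+t/\sqrt b\le\sum_ia_{ji}^2\hat\varepsilon_i^2\le C,\qquad\sum_ia_{ji}^4\hat\varepsilon_i^4\le C/b.$$

Consider any pairing. Add standard normal variables $G_j$, independent of each other and of everything else, and define
$$B_j^*=1\Bigl\{\Bigl|\sum_ia_{ji}\varepsilon_i^*+G_j\Bigr|>t\Bigr\},\qquad B_j=1\Bigl\{\Bigl|\sum_ia_{ji}\tilde\varepsilon_i+G_j\Bigr|>t-\frac{t^2}{10\sqrt b}\Bigr\}.$$
Given the data, each of the two families is independent. For data as above and $j\in\mathcal J$, Lemma 4.5(i) gives
$$E(B_j^*-B_j\mid\underline Y)\ge2\Phi\Bigl(-\frac t{\sqrt2}\Bigl(1-\frac t{5\sqrt b}\Bigr)\Bigr)-2\Phi\Bigl(-\frac t{\sqrt2}\Bigl(1-\frac t{10\sqrt b}\Bigr)\Bigr)-\frac Cb.$$
By (4.12), this is at least $d:=ce^{-t^2/4}b^{-1/2}$.

If $B_j^*>B_j$ for some $j$, then the event
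$$F=\Bigl\{\max_j\Bigl|\sum_ia_{ji}(\tilde\varepsilon_i-\varepsilon_i^*)\Bigr|>\frac{t^2}{10\sqrt b}\Bigr\}$$
occurs. We bound $P(F)$ by applying Lemma 4.5(ii) given the data, with $N=\#\mathcal J$. Put $y=p_0d\sqrt M$. Since $M\ge cn/b$,
$$y\ge ce^{-Ct^2}\frac{\sqrt n}b=c\gamma\,\xi^{Cc_2-1}\ge c\gamma\,c_1^{-1/2}.\tag{4.13}$$
The variable $N$ stochastically dominates a binomial variable with parameters $M$ and $p_0$. We distinguish two cases.

If $y\ge6$, Chebyshev's inequality gives $P(N<Mp_0/2)\le4/y^2$. On the complementary event, $2/(Nd^2)\le4/y^2$. Hence $P(F)\ge1-8/y^2-o_n>1/2\ge\gamma$.

If $y<6$, the Paley–Zygmund inequality gives
$$P\bigl(N\ge\max\{1,Mp_0/2\}\bigr)\ge\tfrac18\min\{1,Mp_0\}.$$
Thus $P(F)+o_n$ is at least $c\min\{1,d\sqrt{Mp_0}\}$ when $Mp_0\ge1$, and at least $cMp_0d$ otherwise. Both bounds are at least $cy$. By (4.13), a small $c_1$ again gives $P(F)>\gamma$.

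On $F$, inequality (2.4) yields
$$D_n(h)>\frac{ct^2}{nh}\Bigl(\frac b{nh}\Bigr)^s=\frac{c\,c_2c_1^s}{nh}\min\{1,z^{-s}\}\log\frac1{c_1\min\{z,1\}}\ge c'\rho_n(h,\gamma).\qquad\square$$

*Proof of Corollary 3.1* Use the pairing of Theorem 2.1, and let $\tilde T_n$ be computed from $\underline{\tilde\varepsilon}$. Given the data, $\tilde T_n$ has the law of $T_n$, and $|\tilde T_n-T_n^*|\le D_n(h)$. The supremum in the assertion is therefore at most
$$Cc_n\rho_n(h,\gamma)+P\bigl(D_n(h)>C\rho_n(h,\gamma)\mid\underline Y\bigr).$$
Take expectations. For the last claim, use $\rho_n(h,\gamma)\le(nh)^{-1}(\gamma h\sqrt n)^{-s}$ and let $\gamma$ tend to zero sufficiently slowly. □
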